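# Three Moments Are Necessary and Sufficient for the sub-Gaussian Rate in Mixed Membership Models with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed membership sub-Gaussian model, the membership vector of every individual can be estimated consistently even in high dimension. We determine how far this guarantee extends when the noise has only $q\ge2$ moments and an adversary replaces a fraction $\alpha$ of the observations. Consider $n$ individuals, $p$ features, unit noise level, and a fixed number of incoherent centres at distance of order $\Delta\le\sqrt p$. We show that the largest membership error among the unreplaced individuals has minimax rate

$$\min\Big\{1,\ \frac{\sqrt{\log n}}{\Delta}+\frac{1}{\Delta^2}\Big(\sqrt{\frac{p\log n}{n}}+\alpha\sqrt p+\alpha^{1-1/q}p^{1/q}\Big)\Big\}.$$

The bounds match up to constants for $q>2$, and for $q=2$ under the separation condition already used for sub-Gaussian noise. Without outliers, two moments give the sub-Gaussian rate. With outliers, exactly three are needed. For example, when $p=n$ and $\Delta=\log n$, the number of tolerable outliers is $n^{\min\{1/2,\,(q-2)/(q-1)\}}$ up to logarithmic factors.

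## 1. Introduction

Mixed membership models describe observations that belong in part to several latent groups. A genome may have several ancestries, a document several topics, and a patient features of several diseases. In such applications one often cares about a particular individual, so an error bound should hold for every individual and not only on average.

For Gaussian mixtures with hard labels, this requirement is exact recovery. Ndaoud (2022) and Chen and Yang (2021) found its threshold: with unit noise and a fixed number of components, the squared centre distance must be of order $\log n+\sqrt{p\log n/n}$. Cai et al. (2021) and Abbe et al. (2022) developed row-wise perturbation theory for Gram matrices with the diagonal removed. Building on Cai et al. (2021) and on the simplex geometry of Mao et al. (2021), Qing (2026) introduced the mixed membership sub-Gaussian model (MMSG) and a spectral estimator for it. For a fixed number of well-conditioned, incoherent components, Corollary 1 of that paper bounds every individual's error by a constant times

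$$\frac1n+\frac{\sqrt{\log d}}{\Delta}+\frac{\log d}{\Delta^2}\sqrt{\frac pn},\qquad\text{provided that}\quad \Delta^2\gg\max\{1,\sqrt{p/n}\}\log d, \tag{1}$$

where $d=\max\{n,p\}$. Snider et al. (2026) have since given minimax bounds for signal reconstruction in a matrix-valued mixed membership model.

The guarantee (1) assumes light tails and clean data, and Qing (2026) asks for extensions to heavy-tailed noise and adversarial outliers. For hard labels, Srivastava et al. (2023) and Jana et al. (2025) treat outliers in sub-Gaussian mixtures. Jana et al. (2024) treat heavy tails and outliers together. They show that the inliers can retain their outlier-free error rate when the dimension is bounded, and they leave high dimensions open.

We show that in high dimensions heavy tails and outliers interact. Our contributions are as follows.

- We prove a minimax lower bound for every moment order $q\ge2$. It contains a term $\alpha^{1-1/q}p^{1/q}/\Delta^2$ that arises from neither heavy tails nor outliers alone.
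- We construct an estimator that attains the bound with no logarithmic loss. It establishes sharpness and is not a polynomial-time method.
- We identify the moment assumptions under which the sub-Gaussian rate survives: two moments for clean data, and three in the presence of outliers.

Several ingredients come from earlier work. Moving the centres slightly in order to harm one clean point is an idea from targeted data poisoning. See Hanneke et al. (2022) and especially the Gaussian classification example of Wang et al. (2022). Canonne et al. (2023) exhibit a related cost of adaptive outliers in mean testing. Two-point noise laws are standard in lower bounds for heavy-tailed means (Devroye et al., 2016). Minsker (2018) controls the bias of bounded scores by normal approximation. Searching for a subset all of whose large subsets behave well is the resilience principle of Steinhardt et al. (2018). The main new steps here are the sparse coupling behind the interaction term and a deletion bound for eigenvector weights.

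Section 2 specifies the model, Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_K,\lambda_K$ for the $K$-th largest singular value and eigenvalue. The operator $\mathcal P_{\rm off}$ sets the diagonal to zero, and $\operatorname{clip}_L$ projects each entry onto $[-L,L]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed quantities $K,\kappa,\beta,q$ below.

## 2. Model Specification

Fix $K\ge2$, $\kappa\ge2\sqrt K$, $\beta\in(0,1/4]$ and $q>1$. An individual is *pure* if its membership vector is a standard basis vector.

**Definition 1.** The clean data are $X=\Theta\Pi^\top+E\in\mathbb R^{p\times n}$, subject to the following conditions.

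- **(C1)** The centre matrix $\Theta\in\mathbb R^{p\times K}$ satisfies $\sigma_K(\Theta)\ge\Delta/\kappa$ and $\|\Theta\|_{\max}\le\kappa\Delta/\sqrt p$.
- **(C2)** The rows $\pi_i$ of $\Pi$ are probability vectors, $\sigma_K^2(\Pi)\ge\beta n/K$, and each component has at least $2m+1$ pure individuals.
- **(C3)** The entries of $E$ are independent and centred, with $\mathbb E|E_{ji}|^q\le\eta^q$. Their laws are unknown and may differ.

A possibly randomized adversary, who knows the parameters and sees $X$, replaces the columns in a set $S$ with $|S|\le m$. We observe only the resulting matrix, and we put $\alpha=m/n$.

By (C1), all distances between centres are of order $\Delta$. For $m=0$, conditions (C1) and (C2) are, up to constants, the conditioning, incoherence, balance and purity assumptions behind (1).

The loss is the largest error among the unreplaced individuals,

$$\mathcal L(\hat\Pi)=\min_{\mathcal P}\max_{i\notin S}\|\hat\Pi_{i,:}-(\Pi\mathcal P)_{i,:}\|_1,$$

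where $\mathcal P$ ranges over permutation matrices. The minimax rate $\mathcal R_q$ is the infimum of all $t$ for which some estimator has $\mathbb P(\mathcal L>t)\le1/4$ in every instance of Definition 1. Estimators may be randomized and may know $\Delta,\eta,m$ and the fixed constants.

Throughout, we assume

$$n,p\ge n_0,\qquad m\le c_0n,\qquad \Delta\le\eta\sqrt p,$$

for a large constant $n_0$ and a small constant $c_0$. The last condition says that a single feature has bounded signal-to-noise ratio.

## 3. Estimation Procedure

Rescale so that $\eta=1$, and take $2\le q\le3$. For $q>3$ we run the procedure with $q=3$.

Suppose first that a noiseless Gram matrix $H=\Pi\Gamma\Pi^\top$ were known, with $\Gamma$ positive definite. For any $U\in\mathbb R^{n\times K}$ with $\Pi^\top U$ invertible, the rows of $HU$ are an invertible linear image of the memberships. The weights $U$ therefore need not be very accurate. They must, however, remain nearly uncorrelated with the noise in each row of the Gram matrix, whichever columns are discarded as outliers. We compute the weights from one half of the features and the Gram matrix from the other half.

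Put $\delta=\Delta/\sqrt p\le1$ and $M=m+\log n$. For large constants $C_0,C_1$, set

$$L=C_0\delta^{-1/(q-1)},\qquad L'=2\kappa(p/\log n)^{1/q},$$

$$s=C_1\big\{\sqrt p+\Delta\sqrt{\log n}+(np/M)^{1/q}\big\},\qquad \varrho=\Delta\sqrt{\log n}+\sqrt{\frac{p\log n}{n}}+\frac{Ms}{n}.$$

Assign each feature to one of two halves by a fair coin. Let $X^{(1)},X^{(2)}$ be the two parts of the data, and let $x_i^{(2)}$ be the columns of $X^{(2)}$. Define

$$Y=\operatorname{clip}_L(X^{(1)}),\qquad A=\frac{\mathcal P_{\rm off}(Y^\top Y)}{n\Delta^2},\qquad G_{ik}=\big\langle \operatorname{clip}_{L'}(x_i^{(2)}),\,x_k^{(2)}\big\rangle .$$

For $I\subset[n]$, let $U^I\in\mathbb R^{n\times K}$ hold the top $K$ orthonormal eigenvectors of the principal submatrix $A_{II}$, padded with zero rows.

**Definition 2.** Consider a triple $(T,\Pi',\Gamma')$ in which $T\subset[n]$ has $|T|\ge n-m$, the matrix $\Pi'$ satisfies (C2), and $\Gamma'$ is symmetric with eigenvalues in $[\Delta^2/(4\kappa^2),K\kappa^2\Delta^2]$. For $i\in T$, define $\rho_i\in\mathbb R^n$ by

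$$\rho_{ik}=\tanh\big((G_{ik}-\pi_i'^\top\Gamma'\pi_k')/s\big)\quad\text{for }k\in T\setminus\{i\},$$

and $\rho_{ik}=0$ otherwise. The triple is a *certificate* if, for all $i\in T$ and all $I\subset T$ with $|I|\ge n-2m$,

$$\sigma_K(\Pi'^\top U^I)\ge c_1\sqrt n,\qquad \|\rho_i\|\le c_2\sqrt n,\qquad \|\rho_i^\top U^I\|\le C_2\sqrt n\,\varrho/s. \tag{2}$$

The constants $c_1,c_2,C_2$ are fixed in the proofs. The following deterministic fact shows that certificates agree with one another.

**Lemma 1.** If $c_2$ is small enough in terms of $K,\kappa,c_1$, then any two certificates $(T,\Pi,\Gamma)$ and $(T',\Pi',\Gamma')$ satisfy

$$\min_{\mathcal P}\max_{i\in T\cap T'}\|\Pi_{i,:}-(\Pi'\mathcal P)_{i,:}\|_1\lesssim \varrho/\Delta^2 .$$

A single certificate may discard some inliers, so we look for one certificate per individual.

**Algorithm 1.**

1. Split the features, and form $A$ and $G$.
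2. Find a reference certificate $(T_0,\Pi_0,\Gamma_0)$.
3. For each $i\in[n]$, find a certificate $(T_i,\Pi_i,\Gamma_i)$ with $i\in T_i$.
4. Permute the columns of $\Pi_i$ to minimize its largest row-wise $\ell_1$ distance from $\Pi_0$ on $T_i\cap T_0$. Output its $i$-th row as $\hat\Pi_{i,:}$.

Choices are made by any measurable rule. If a required certificate does not exist, the output is the uniform membership vector. The search ranges over subsets of individuals, so its cost is exponential in $m$.

## 4. Theoretical Guarantees

Define

$$r_\infty=\frac{\eta\sqrt{\log n}}{\Delta}+\frac{\eta^2}{\Delta^2}\Big(\sqrt{\frac{p\log n}{n}}+\alpha\sqrt p\Big),\qquad r_q=r_\infty+\frac{\eta^2}{\Delta^2}\,\alpha^{1-1/q}p^{1/q}.$$

**Theorem 1 (lower bound).**

(a) For every $q\ge2$, we have $\mathcal R_q\gtrsim\min\{1,r_q\}$. The lower bound $\min\{1,r_\infty\}$ already holds for i.i.d. Gaussian noise.

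(b) For $1<q<2$, we have $\mathcal R_q\gtrsim\min\{1,\eta\,p^{1/q-1/2}/\Delta\}$, even when $m=0$.

**Theorem 2 (upper bound).** Suppose that $q>2$, or that $q=2$ and $\Delta^2\ge C\eta^2\sqrt{p/n}\,\log d$ for a large constant $C$. Then Algorithm 1 satisfies $\mathcal L(\hat\Pi)\lesssim r_q$ with probability $1-O(n^{-1})$. Consequently,

$$\mathcal R_q\asymp\min\{1,r_q\}.$$

If the noise entries are also symmetric, omitting $(np/M)^{1/q}$ from $s$ gives $\mathcal L(\hat\Pi)\lesssim r_\infty$ with the same probability.

The extra condition for $q=2$ is implied by the separation condition in (1). The theorems have the following consequences.

- **Heavy tails alone cost nothing.** For $m=0$, a bound at least as good as (1) holds with only a finite variance. Beyond its term $1/n$, the bound (1) can be improved only by logarithmic factors. By Theorem 1(b), it fails polynomially below two moments when $p=n$.
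- **Outliers have a cost that does not decay with $n$.** At a fixed outlier fraction, vanishing error for every inlier requires $\Delta\gg\eta p^{1/4}$, even for Gaussian noise.
- **Three moments are as good as sub-Gaussian tails.** For $q\ge3$,
$$\alpha^{1-1/q}p^{1/q}\le(\alpha\sqrt p)^{2/3}\le1+\alpha\sqrt p. \tag{3}$$
Hence $\min\{1,r_q\}\asymp\min\{1,r_\infty\}$. This is also the minimax rate for sub-Gaussian noise, since that class contains Gaussian noise and has bounded third moments.
- **Below three moments, asymmetric noise strengthens the adversary.** The information about one individual can be confined to a few features, which are visible in only a few other individuals. The adversary then needs to replace only those individuals.

The last effect is polynomially large for every $q<3$.

**Corollary 1.** Let $p=n\to\infty$, $\eta=1$ and $q\ge2$. Then $\mathcal R_q\to0$ if and only if

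$$\Delta^2\gg\log n\qquad\text{and}\qquad m\ll\min\big\{\sqrt n\,\Delta^2,\ n^{(q-2)/(q-1)}\Delta^{2q/(q-1)}\big\}.$$

For instance, $\Delta=\log n$ satisfies the condition in (1) and gives the following thresholds.

| Noise assumption | Vanishing error is possible if and only if |
|---|---|
| $q=2$ | $m\ll\log^4n$ |
| $q=5/2$ | $m\ll n^{1/3}\log^{10/3}n$ |
| $q\ge3$, sub-Gaussian, or Gaussian | $m\ll n^{1/2}\log^2n$ |

## 5. Conclusion

We have found the minimax rate of individual-wise membership estimation under heavy tails and adversarial outliers. The sub-Gaussian assumption of the MMSG can be weakened to two moments for clean data and to three moments for contaminated data, and no further.

Several questions remain. First, we have not shown that the rate is attainable in polynomial time. Second, our constants depend on $K$ and on the conditioning and incoherence parameters. Third, at $q=2$ the upper bound leaves out the window in which $\Delta^2/\eta^2$ lies between $\sqrt{p\log n/n}$ and $\sqrt{p/n}\log d$. Fourth, the estimator does not adapt to unknown $q$, $m$ or $\Delta$.

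## Appendix A. Technical Proofs

### A.1. Proof of Lemma 1

Put $r=\varrho/\Delta^2$. We may assume that $r$ is small, since the distance in question is at most 2. Let $I=T\cap T'$ and $U=U^I$, and restrict all individuals to $I$. Set

$$H=\Pi\Gamma\Pi^\top,\qquad B=HU=\Pi\,(\Gamma\Pi^\top U),$$

and define $H',B'$ in the same way. Let $D=H'-H$ and $b=\|B'-B\|_{2\to\infty}$.

Since $\Pi^\top U$ is invertible, $H=B(U^\top B)^{-1}B^\top$. Moreover, $\|B\|_{2\to\infty}\lesssim\sqrt n\Delta^2$, and (2) gives $\sigma_K(U^\top B)\gtrsim n\Delta^2$. The same facts hold for $B'$, and $\|U^\top(B-B')\|\le\sqrt n\,b$. Changing the three factors of $H$ one at a time gives

$$\|D\|_{\max}\lesssim b/\sqrt n. \tag{4}$$

For distinct $i,k\in I$, the mean value theorem and $\tanh'=1-\tanh^2$ give

$$\rho_{ik}-\rho'_{ik}=\gamma_{ik}D_{ik}/s,\qquad 0\le1-\gamma_{ik}\le\min\{1,\rho_{ik}^2+\rho_{ik}'^2\}.$$

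Put $\gamma_{ii}=0$. Then $\sum_k(1-\gamma_{ik})^2\le2c_2^2n+1\le4c_2^2n$. Since $D_{ik}=s(\rho_{ik}-\rho_{ik}')+(1-\gamma_{ik})D_{ik}$, condition (2) yields

$$b=\|DU\|_{2\to\infty}\le2C_2\sqrt n\,\varrho+2c_2\sqrt n\,\|D\|_{\max}.$$

By (4), the last term is at most $b/2$ when $c_2$ is small. Thus $b\lesssim\sqrt n\,\varrho$.

Both $\Gamma\Pi^\top U$ and $\Gamma'\Pi'^\top U$ have smallest singular value $\gtrsim\sqrt n\Delta^2$. With $\Phi=(\Gamma\Pi^\top U)(\Gamma'\Pi'^\top U)^{-1}$, we obtain

$$\|\Pi'-\Pi\Phi\|_{2\to\infty}+\|\Pi-\Pi'\Phi^{-1}\|_{2\to\infty}\lesssim r.$$

The set $I$ omits at most $2m$ individuals, so it contains a pure individual of every component of both $\Pi$ and $\Pi'$. Hence $\Phi=R+O(r)$ and $\Phi^{-1}=R'+O(r)$ for row-stochastic matrices $R,R'$. It follows that $(RR')_{aa}\ge1-O(r)$ for each $a$.

Now $(RR')_{aa}$ is a convex combination of the entries in column $a$ of $R'$. So each column of $R'$ has an entry that is at least $1-O(r)$, and no row can contain two such entries. Therefore $R'$ is within $O(r)$ of a permutation matrix, which proves the lemma. ∎

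### A.2. Proof of Theorem 1

**Step 1: a submodel.** Put $\delta=\Delta/\sqrt p$ and $p'=\lceil p/2\rceil$. In the last $p-p'$ coordinates, let $a_1,\dots,a_{K-1}$ be $\delta$ times the indicators of disjoint sets of size $\lfloor p/(2K)\rfloor$. For $\theta\in[-\delta,\delta]^{p'}$, take the centres

$$(\theta,a_1),\quad(-\theta,a_1),\quad(0,a_2),\ \dots,\ (0,a_{K-1}).$$

Then $\sigma_K^2(\Theta)\ge\min\{2\|\theta\|^2,\Delta^2/(4K)\}$. Hence (C1) holds whenever $\|\theta\|^2\ge\Delta^2/16$, and we call such $\theta$ *admissible*.

Give each component $\lfloor n/(2K)\rfloor$ fixed pure individuals, called *anchors*. This ensures (C2). Each remaining *free* individual has membership $(\frac{1+t_i}2,\frac{1-t_i}2,0,\dots,0)$.

The last $p-p'$ rows of the data have means that depend on neither $\theta$ nor the free $t_i$, and we disregard them. On the first $p'$ rows, individual $i$ has mean $t_i\theta$, where $t_i\in\{-1,0,1\}$ for anchors.

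In Steps 2 and 4 the noise is standard Gaussian. By scaling we take $\eta=(\mathbb E|N(0,1)|^q)^{1/q}$ there, so $\delta\lesssim1$.

**Step 2: the terms without outliers.** Let $\theta$ be uniform on $\{\pm\delta\}^{p'}$, which is always admissible, and let $0<r\le1/2$. Let $\mathbb P_0$ be the law of the data when all free $t_k$ vanish. For a free individual $i$, let $\mathbb P_i$ be the law when $t_i$ alone is changed to $r$.

Under both laws the rows are independent, and the columns other than $i$ have the same distribution. Fix a row $(x_k)_{k\le n}$. Given its other entries, the sign of its coordinate of $\theta$ has mean $\mu=\tanh(\delta\sum_{k\ne i}t_kx_k)$, and

$$\mathbb E\mu^2\le\min\{1,n\delta^2+n^2\delta^4\}\le2\min\{1,n\delta^2\}.$$

The conditional law of $x_i$ is $N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_i$ it is the mixture of $N(\pm r\delta,1)$ with weights $(1\pm\mu)/2$. The $\chi^2$ divergence of this mixture from $N(0,1)$ is $\cosh(r^2\delta^2)-1+\mu^2\sinh(r^2\delta^2)$. Therefore

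$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\lesssim p\,r^2\delta^2\min\{1,n\delta^2\}=r^2\min\{\Delta^2,n\Delta^4/p\}.$$

Take $r=c\min\{1,\sqrt{\log n}/\Delta+\sqrt{p\log n/n}/\Delta^2\}$ with $c$ small. There are at least $n/2$ free individuals, so by Fano's inequality every rule for identifying $i$ errs with average probability at least $1/2$. An estimate with loss below $r/2$ identifies $i$, because the anchors determine the permutation. Hence $\mathcal R_q\ge r/2$.

**Step 3: a coupling principle.** Choose one free individual as the *target*, and set the other free $t_k$ to zero. Let $0<r\le1/2$. Suppose that $(\theta^+,X^+)$ and $(\theta^-,X^-)$ are coupled so that:

- given $\theta^\pm$, the matrix $X^\pm$ follows the submodel with target value $t=\pm r$;
- with probability at least $0.8$, both $\theta^\pm$ are admissible, the target columns agree, and at most $m$ columns differ.

Then $\mathcal R_q\ge r$. To see this, let the adversary in the plus model draw $X^-$ from its conditional law given $(\theta^+,X^+)$, and substitute it when at most $m$ columns differ. In the minus model the adversary does nothing. Use the same random seed for the estimator in both models.

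On the stated event the estimator has the same output in both. If both losses were below $r$, the unreplaced anchors would force the same permutation. The target's two membership vectors would then be at distance less than $2r$, whereas their distance is $2r$. So for one sign, and for some admissible $\theta$, we have $\mathbb P(\mathcal L\ge r)\ge0.4$.

**Step 4: the term $\alpha\sqrt p$.** Assume $m\ge1$, and let $\theta^\pm$ be uniform on $[-\delta,\delta]^{p'}$. Each is admissible with probability at least $0.99$, since $\mathbb E\|\theta^\pm\|^2\ge\Delta^2/6$ and $p\ge n_0$.

By symmetry the target column $x$ has the same marginal law for both signs, so we draw it once. Given $x$, the coordinates of $\theta^\pm$ are independent, with densities proportional to $\exp(\pm rx_ju-r^2u^2/2)$ for $u\in[-\delta,\delta]$. Couple them coordinatewise through their quantile functions. Then

$$|\theta_j^+-\theta_j^-|\lesssim r\delta^2|x_j|.$$

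This is trivial if $r\delta|x_j|\ge1$. Otherwise both densities are of order $1/\delta$ and their ratio is $e^{2rx_ju}$. Their distribution functions then differ by $O(r\delta|x_j|)$, which gives the claim.

It follows that $\mathbb E\|\theta^+-\theta^-\|\lesssim r\delta^2\sqrt p=r\Delta^2/\sqrt p$. Given $x$ and $\theta^\pm$, couple each remaining column maximally, independently across columns. Each differs with probability at most $\|\theta^+-\theta^-\|$.

For $r=c\min\{1,\alpha\sqrt p/\Delta^2\}$, the expected number of differing columns is at most $m/10$. Markov's inequality and Step 3 give $\mathcal R_q\ge r$.

**Step 5: the term $\alpha^{1-1/q}p^{1/q}$.** Take $\eta=1$ and $q'=q/(q-1)$. An entry with mean zero is set to zero. An entry with mean $\nu\ne0$ is generated as

$$\frac{\nu}{w}\,\mathrm{Bernoulli}(w),\qquad w=\min\{1,(2|\nu|)^{q'}\}.$$

If $w=1$ there is no noise. Otherwise the entry has $L^q$ norm $1/2$, so its centred version has $L^q$ norm at most 1. Thus (C3) holds.

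Let $\theta^+$ be uniform on $\{\pm\delta\}^{p'}$. The Bernoulli parameters depend only on absolute means. We may therefore draw one Bernoulli array, independent of $\theta^+$, and use it for both signs.

Let $J$ be the set of features at which the target's Bernoulli variable equals 1. Obtain $\theta^-$ from $\theta^+$ by reversing the signs on $J$. Then $\theta^-$ is again uniform and independent of the array, so both matrices have the required conditional laws.

The target columns agree. They vanish off $J$, and on $J$ the sign changes of $t$ and $\theta$ cancel. Any other column can differ only if it has a nonzero entry in $J$. The expected number of differing columns is therefore at most

$$np\,(2r\delta)^{q'}(2\delta)^{q'}=np\,(4r\Delta^2/p)^{q'}.$$

For $m\ge1$ and $r=c\min\{1,\alpha^{1-1/q}p^{1/q}/\Delta^2\}$, this is at most $m/10$. Step 3 gives $\mathcal R_q\ge r$. Together with Steps 2 and 4, this proves (a).

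For (b), use the same coupling with $r=c\min\{1,p^{1/q-1/2}/\Delta\}$. Then $\mathbb P(J\ne\emptyset)\le p(2r\delta)^{q'}\le0.1$. When $J$ is empty no column differs, so Step 3 applies even for $m=0$. ∎

### A.3. Proof of Theorem 2

Take $\eta=1$. Since $\mathcal L\le2$, we may assume $r_q\le c$ for a small constant $c$. If $q>3$, then (C3) also holds with exponent 3, and $r_3\lesssim r_q$ by (3). So we may assume $2\le q\le3$.

Here and in Appendix B, implied constants do not depend on $C_0$ or $C_1$. We write $o(1)$ for a quantity that, with $C_0,C_1$ fixed, can be made arbitrarily small by decreasing $c,c_0$ and increasing $n_0,C$. Our assumptions give

$$\log n=o(\Delta^2),\quad \log n=o(p),\quad p\log n=o(n\Delta^4),\quad L\delta\le C_0,\quad L\log d=o(\sqrt n\Delta). \tag{5}$$

For $q=2$, the last relation is the extra hypothesis. For $q>2$, we have $1/\delta\le(np)^{1/4}\le\sqrt n\Delta$, so it follows from $L\le C_0(np)^{1/(4(q-1))}$.

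Let $\Theta_1,\Theta_2$ be the two halves of $\Theta$. By Hoeffding's inequality, with probability $1-O(n^{-1})$,

$$\|\Theta_a^\top\Theta_a-\tfrac12\Theta^\top\Theta\|\lesssim\Delta^2\sqrt{\log n/p}=o(\Delta^2),\qquad a=1,2.$$

Condition on such a split. Then $\sigma_K(\Theta_a)\ge\Delta/(2\kappa)$ and $\|\Theta_a\|^2\le K\kappa^2\Delta^2$. Put

$$\Gamma=\Theta_2^\top\Theta_2,\qquad A_0=\frac{\Pi\Theta_1^\top\Theta_1\Pi^\top}{n\Delta^2},\qquad\lambda=\frac{\beta}{16K\kappa^2}.$$

Deleting a row of $\Pi$ lowers $\sigma_K^2$ by at most 1. Hence, for $|I|\ge n-3m-1$,

$$\sigma_K^2(\Pi_{I,:})\ge\beta n/(2K),\qquad\lambda_K\big((A_0)_{II}\big)\ge2\lambda. \tag{6}$$

We claim that the true triple $([n]\setminus S,\Pi,\Gamma)$ is a certificate. Its conditions involve only unreplaced columns, so we may compute $A$, $G$ and $U^I$ from the clean data. We do so for the rest of this paragraph and in Appendix B. By Lemma 3, $\|A-A_0\|\le\lambda/4$. Thus every unit vector $z$ satisfies

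$$\frac{K\kappa^2}{n}\|\Pi^\top U^Iz\|^2\ge(U^Iz)^\top A_0U^Iz\ge\lambda .$$

This is the first condition in (2), with $c_1=\sqrt{\lambda/(K\kappa^2)}$. Fix $c_2$ as in Lemma 1. Lemma 4 gives the other two conditions once $C_1$ and $C_2$ are large. These events have probability $1-O(n^{-1})$ and do not involve the adversary.

Algorithm 1 therefore finds a reference certificate and a certificate for every $i\notin S$. Put $r=\varrho/\Delta^2$. Since $(\log n/n)^{1-1/q}p^{1/q}\le\sqrt{p\log n/n}$, we have $r\lesssim C_1r_q=o(1)$.

Using Lemma 1, relabel $\Pi$ once so that it is row-wise within $O(r)$ of $\Pi_0$ on $T_0\setminus S$. Fix $i\notin S$. After Step 4 of the algorithm, $\Pi_i$ is within $O(r)$ of $\Pi$ on $(T_i\cap T_0)\setminus S$. Lemma 1 also gives a permutation $\mathcal P$ such that $\Pi_i$ is within $O(r)$ of $\Pi\mathcal P$ on $T_i\setminus S$.

Thus $\Pi$ and $\Pi\mathcal P$ are within $O(r)$ on at least $n-3m$ rows. By (6), $\mathcal P$ is within $O(r)$ of the identity, so it is the identity. As $i\in T_i\setminus S$, we conclude that $\|\hat\Pi_{i,:}-\Pi_{i,:}\|_1\lesssim r$.

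For symmetric noise, assume only $r_\infty\le c$, which still gives (5). The term $(np/M)^{1/q}$ in $s$ is used only to bound $\mathbb Eh_k$ in (9), and that expectation is now zero. Omitting the term gives $r\lesssim C_1r_\infty$. ∎

### A.4. Proof of Corollary 1

For $p=n$, the relation $r_q\to0$ is equivalent to $\Delta^2\gg\log n$, $m/\sqrt n\ll\Delta^2$ and $(m/n)^{1-1/q}n^{1/q}\ll\Delta^2$. These are the stated conditions. The first also implies the extra hypothesis for $q=2$. The claim follows from Theorems 1 and 2. ∎

## Appendix B. Technical Lemmas

We use three standard tools.

*Bernstein's inequality.* Let $t\ge1$. With probability at least $1-2e^{-t}$, a sum of independent centred variables bounded by $b$, with total variance $v$, is $O(\sqrt{vt}+bt)$. With the same probability, a sum of independent variables in $[0,b]$ is at most a constant times its mean plus $O(bt)$.

*A matrix moment inequality* (Chen et al., 2012, Theorem A.1, with symmetrization). For independent centred symmetric $n\times n$ matrices $\Xi_j$ and $\ell\ge2\log n$,

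$$\Big(\mathbb E\Big\|\sum_j\Xi_j\Big\|^\ell\Big)^{1/\ell}\lesssim\sqrt\ell\,\Big\|\sum_j\mathbb E\Xi_j^2\Big\|^{1/2}+\ell\,\big(\mathbb E\max_j\|\Xi_j\|^\ell\big)^{1/\ell}.$$

*The theorem of Davis and Kahan (1970).* Let $U,U'$ hold the top $K$ eigenvectors of symmetric matrices $A,A'$, and let $O$ range over orthogonal matrices. Then

$$\min_O\|U'O-U\|\le2\|U'-UU^\top U'\|\le\frac{2\|(A-A')U\|}{\lambda_K(A)-\lambda_{K+1}(A')}$$

when the denominator is positive. The first inequality holds for any two orthonormal $K$-frames.

**Lemma 2 (deleting individuals).** Let $A$ be symmetric, let $U=U^{[n]}$, let $Q$ be the projection onto the orthogonal complement of the columns of $U$, and let $N=QA$. For $I\subset[n]$, let $J=[n]\setminus I$, and let $\Lambda$ be the diagonal matrix of the top $K$ eigenvalues of $A_{II}$. Suppose that $\lambda_K(A_{II})\ge\lambda$ and $\|N\|\le\lambda/4$. Then $Z=AU^I-U^I\Lambda$ vanishes outside the rows $J$, and

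$$QU^I=-\sum_{t\ge0}N^tQZ\Lambda^{-t-1},\qquad\|QU^I\|\le\frac{4\|Z\|}{3\lambda},\qquad\|Z\|\le\frac32\|A\|\,\|U_{J,:}\|.$$

*Proof.* The statement about the support is the eigenvector equation for $A_{II}$. Since $Q$ commutes with $A$, we have $QU^I=(NQU^I-QZ)\Lambda^{-1}$. Iterating gives the series and the first bound. Finally, $Z$ consists of the rows $J$ of $AU^I=UU^\top AU^I+NQU^I$. Hence $\|Z\|\le\|A\|\|U_{J,:}\|+\|Z\|/3$. ∎

**Lemma 3 (the weights).** In the setting of Appendix A.3, if $C_0$ is large enough, then with probability $1-O(n^{-1})$,

$$\|A-A_0\|\le\lambda/4,\qquad\|A\|_{2\to\infty}\lesssim(\log n)^{-1/2},\qquad\|U\|_{2\to\infty}\lesssim n^{-1/2}.$$

By (6) and Weyl's inequality, Lemma 2 then applies to every $I$ with $|I|\ge n-2m-1$.

*Proof.* Let $x$ be a data entry with mean $\nu$, and let $b\ge2|\nu|$. Then

$$|\operatorname{clip}_b(x)-\nu|\le|x-\nu|,\qquad|\mathbb E\operatorname{clip}_b(x)-\nu|\le(b/2)^{1-q}. \tag{7}$$

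Write $Y=F+W$ with $F=\mathbb EY$. By (7), $\|F-\Theta_1\Pi^\top\|_{\max}\le2\delta/C_0$, so $\|F\|_{\max}\lesssim\delta$. The entries of $W$ are independent, centred, bounded by $2L$, and of variance at most 1.

Denote rows by $y_j,f_j,w_j$ and columns by $Y_k,F_k,W_k$. Put $\omega=\sqrt n+L\log d$, so that $\omega^2=o(n\Delta^2)$. By Bernstein's inequality and (5), with probability $1-O(n^{-1})$, for all $j,k,l$,

$$\|y_j\|\lesssim\omega,\qquad\|Y_k\|^2\lesssim p+L^2\log n\lesssim p,\qquad|\langle F_k,Y_l\rangle|\lesssim\Delta^2+\Delta\sqrt{\log n}+L\delta\log n\lesssim\Delta^2. \tag{8}$$

Each concentration bound below also holds for all indices simultaneously with probability $1-O(n^{-1})$.

*Spectral norm.* An entrywise comparison gives $\|\mathbb EA-A_0\|\lesssim1/C_0+1/n$. Moreover, $n\Delta^2(A-\mathbb EA)=\sum_j\Xi_j$, where

$$\Xi_j=\mathcal P_{\rm off}(y_jy_j^\top-f_jf_j^\top)=\mathcal P_{\rm off}(w_jw_j^\top)+\mathcal P_{\rm off}(f_jw_j^\top+w_jf_j^\top).$$

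The expected square of the first summand is diagonal with entries at most $n$. That of the second has norm $O(n\|f_j\|^2)=O(n^2\delta^2)$. Hence $\|\sum_j\mathbb E\Xi_j^2\|\lesssim np+n^2\Delta^2$.

Also, $\|\Xi_j\|\le\|y_j\|^2+\|f_j\|^2\lesssim n+L^2t$ with probability at least $1-2e^{-t}$. The matrix moment inequality with $\ell=2\log n$, followed by Markov's inequality, gives

$$\|A-\mathbb EA\|\lesssim\frac{\sqrt{(np+n^2\Delta^2)\log n}+(n+L^2\log d)\log n}{n\Delta^2}=o(1).$$

This proves the first claim. In particular, $\|A\|\lesssim1$.

*Row norms.* Condition on $Y_k$ with $\|Y_k\|^2\lesssim p$. The variables $\zeta_l=\langle Y_k,W_l\rangle$, $l\ne k$, are independent and satisfy $\mathbb E\zeta_l^2\lesssim p$. By Bernstein's inequality they are all at most $b$ in absolute value, for some $b\asymp\sqrt{p\log n}+L^2\log n$. Applying the inequality again to $\min\{\zeta_l^2,b^2\}$ gives $\sum_l\zeta_l^2\lesssim np+L^4\log^3n$. With (8) and (5),

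$$\|A_{k,:}\|^2\lesssim\frac1n+\frac{p}{n\Delta^4}+\frac{L^4\log^3n}{n^2\Delta^4}\lesssim\frac1{\log n}.$$

*Eigenvector rows.* We use leave-one-out arguments in the style of Cai et al. (2021). Put $u=\|U\|_{2\to\infty}$ and $v=\|YU\|_{2\to\infty}$.

First remove feature $j$. Let $U'$ hold the top eigenvectors of $A-\mathcal P_{\rm off}(y_jy_j^\top)/(n\Delta^2)$, so that $U'$ is independent of $y_j$. The perturbation has norm $o(1)$, and the Davis–Kahan theorem gives

$$\min_O\|U'O-U\|\lesssim\chi:=\frac{\omega(v+Lu)}{n\Delta^2}.$$

Bernstein's inequality, conditional on $U'$, gives

$$\|y_j^\top U'\|\lesssim\sqrt n\,\delta+\sqrt{\log d}+L(u+\chi)\log d.$$

Replacing $U'$ by $U$ costs $O(\omega\chi)$, and $\omega\chi=o(1)(v+Lu)$. Maximizing over $j$ and absorbing the term $o(1)v$ yields

$$v\lesssim\sqrt n\,\delta+\sqrt{\log d}+\omega u.$$

Next remove individual $k$. Let $I=[n]\setminus\{k\}$ and $V=YU^I$, so that $V$ is independent of $Y_k$. In Lemma 2 we now have $\|Z\|=\|Y_k^\top V\|/(n\Delta^2)$. Since row $k$ of $U^I$ is zero, that lemma gives

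$$\|U_{k,:}\|\le\min_O\|U^IO-U\|\lesssim\|Z\|\lesssim u .$$

Hence $\|V\|_{2\to\infty}\lesssim v+\omega u$. From $\|A\|\lesssim1$ and (8), we also have $\|V\|_{\rm F}^2\lesssim n\Delta^2+p$ and $\|F_k^\top V\|\lesssim\sqrt n\Delta^2$. Apply Bernstein's inequality to $W_k^\top V$ conditionally on $V$, and maximize over $k$:

$$u\lesssim\frac{\sqrt n\Delta^2+\sqrt{(n\Delta^2+p)\log n}+L\log n\,(\sqrt n\,\delta+\sqrt{\log d}+\omega u)}{n\Delta^2}\lesssim\frac1{\sqrt n}+o(1)\,u.$$

The last step uses (5). Thus $u\lesssim n^{-1/2}$. ∎

**Lemma 4 (the residuals).** In the setting of Appendix A.3, let $\rho_{ik}=\tanh((G_{ik}-\pi_i^\top\Gamma\pi_k)/s)$ for $k\neq i$, and let $\rho_{ii}=0$. With probability $1-O(n^{-1})$, for all $i\in[n]$ and all $I$ with $|I|\ge n-2m$,

$$\|\rho_i\|\lesssim\sqrt n/C_1+\sqrt{\log n},\qquad\|\rho_i^\top U^I\|\lesssim\sqrt n\,\varrho/s .$$

*Proof.* Condition on a value of $X^{(1)}$ for which Lemma 3 holds. Fix $i$. Each event below has probability $1-O(n^{-2})$, which permits a union bound over $i$.

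Put $\bar x=\operatorname{clip}_{L'}(x_i^{(2)})$. By (7) and Bernstein's inequality,

$$\sum_j|\bar x_j|^q\lesssim p+L'^q\log n\lesssim p,$$

$$\|\Theta_2^\top\bar x-\Gamma\pi_i\|\lesssim p\delta L'^{1-q}+\Delta\sqrt{\log n}+\delta L'\log n\lesssim\Delta\sqrt{\log n}.$$

Hölder's inequality also gives $\|\bar x\|^2\lesssim p$. Condition on such an $\bar x$.

Let $E_k^{(2)}$ be the noise in $x_k^{(2)}$. Set $h_k=\tanh(\langle\bar x,E_k^{(2)}\rangle/s)$ for $k\ne i$, and $h_i=0$. Then

$$\|\rho_i-h\|\lesssim\sqrt n\,\Delta\sqrt{\log n}/s .$$

This error is within both claimed bounds, so it suffices to prove them for $h$.

The $h_k$ are independent and bounded by 1, and they satisfy

$$\mathbb Eh_k^2\lesssim p/s^2,\qquad|\mathbb Eh_k|\lesssim p/s^q\le M/n. \tag{9}$$

The first bound follows from $|\tanh z|\le|z|$. For the second, use Lindeberg's replacement: multiply the summands $\bar x_jE_{jk}/s$ by independent random signs, one at a time. Each replacement preserves the first two moments of the summand. The second-order Taylor remainder of $\tanh$ at increment $z$ is $O(\min\{z^2,|z|^3\})$, which is $O(|z|^q)$ because $2\le q\le3$. The total change in expectation is therefore $O(\sum_j|\bar x_j|^q/s^q)$. The final sum is symmetric, so its hyperbolic tangent has mean zero.

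Bernstein's inequality now gives $\|h\|^2\lesssim np/s^2+\log n$, which is the first claim. Together with $\|U\|_{2\to\infty}\lesssim n^{-1/2}$, it also gives

$$\|h^\top U\|\lesssim\|\mathbb Eh\|+\frac{\sqrt{p\log n}}{s}+\frac{\log n}{\sqrt n}\lesssim\frac{\sqrt{p\log n}}s+\frac M{\sqrt n}. \tag{10}$$

It remains to pass from $U$ to every $U^I$, which we do without a union bound over $I$. For $t\ge1$, Lemma 3 shows that each row of $N^t$ has norm at most

$$\|N\|^{t-1}\|A\|_{2\to\infty}\lesssim(\lambda/4)^t(\log n)^{-1/2}.$$

Hoeffding's inequality, with a union bound over rows and over $t$, gives $\|N^t(h-\mathbb Eh)\|_\infty\lesssim(\lambda/4)^t\sqrt t$ for all $t\ge1$. By (9), $\|N^t\mathbb Eh\|\lesssim(\lambda/4)^t\sqrt M$. For $t=0$, we have $\|Qh\|_\infty\le1+\|U\|_{2\to\infty}\|h\|\lesssim1$. Since $NQ=N$, it follows that, simultaneously for all $|J|\le2m$ and $t\ge0$,

$$\|(N^tQh)_J\|\lesssim(\lambda/4)^t\sqrt{(t+1)M}.$$

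Apply Lemma 2 with $J=[n]\setminus I$. The matrix $Z$ is supported on the rows $J$, and $\|Z\|\lesssim\|U_{J,:}\|\lesssim\sqrt{m/n}$. Therefore

$$\|h^\top QU^I\|\le\sum_{t\ge0}\lambda^{-t-1}\|(N^tQh)_J\|\,\|Z\|\lesssim\frac M{\sqrt n}.$$

Finally, $\|h^\top U^I\|\le\|h^\top U\|+\|h^\top QU^I\|$. By (10) and the definition of $\varrho$, this is $O(\sqrt n\,\varrho/s)$. ∎

## References

Abbe, E., Fan, J., & Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50, 2359–2385.

Cai, C., Li, G., Chi, Y., Poor, H. V., & Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 49, 944–967.

Canonne, C., Hopkins, S. B., Li, J., Liu, A., & Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

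Chen, R. Y., Gittens, A., & Tropp, J. A. (2012). The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Information and Inference*, 1, 2–20.

Chen, X., & Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67, 4223–4238.

Davis, C., & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1–46.

Devroye, L., Lerasle, M., Lugosi, G., & Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2695–2725.

Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I., & Moran, S. (2022). On optimal learning under targeted data poisoning. arXiv:2210.02713.

Jana, S., Fan, J., & Kulkarni, S. (2024). A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Jana, S., Yang, K., & Kulkarni, S. (2025). Adversarially robust clustering with optimality guarantees. *IEEE Transactions on Information Theory*.

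Mao, X., Sarkar, P., & Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association*, 116, 1928–1940.

Minsker, S. (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2096–2126.

Qing, H. (2026). Mixed membership sub-Gaussian models. arXiv:2604.22633.

Snider, D., Lyu, Z., Kang, J., & Gu, Y. (2026). Mixed membership model of low-rank matrices with multimodal extension. arXiv:2608.18953.

Srivastava, P. R., Sarkar, P., & Hanasusanto, G. A. (2023). A robust spectral clustering algorithm for sub-Gaussian mixture models with outliers. *Operations Research*, 71, 224–244.

Steinhardt, J., Charikar, M., & Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science*.

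Wang, W., Levine, A., & Feizi, S. (2022). Lethal dose conjecture on data poisoning. arXiv:2208.03309.
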